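# Winnowing Subspaces with a Tangent Line

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Warmuth's mistake bound for learning a subspace of rank $r$ in dimension $n$ with Symmetric Matrix Winnow. The algorithm, the assumptions and the constant are those of the original analysis. That analysis rests on the Golden–Thompson inequality, the non-negativity of the quantum relative entropy and two lemmas on the semidefinite order. Ours uses only the spectral theorem and convexity in one real variable. We join the total weights before and after an update by a finite sum of powers $z^c$, show that this sum is concave, and bound it by its tangent line.

## 1. Introduction

Suppose a learner receives symmetric matrices one at a time and has to guess whether each is close to an unknown $r$ dimensional subspace of $\mathbb R^n$. Warmuth (2007, Theorem 2) showed that a matrix version of Winnow guesses wrongly at most $C\,r\ln\frac nr$ times, where $C\approx 7.18$. We prove this theorem from scratch.

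The difficulty is to control the total weight when the instance does not commute with the weight matrix. For weight vectors there is no such problem. An update with factor $z$ turns the total weight into $\sum_i w_i z^{x_i}$. The exponents $x_i$ lie in $[0,1]$, so this function of $z$ is concave and lies below its tangent at $z=1$.

For matrices, the old and new total weights are again two values of a sum of powers $F(z)$. The exponents may now leave $[0,1]$, so single terms need not be concave. However, $z^2F''(z)$ is convex whatever the exponents are, and it is non-positive at the two points of interest. Hence $F$ is concave between these points, and the tangent argument still works.

### 1.1. Related Work

Winnow is due to Littlestone (1988), and the matrix update to Tsuda et al. (2005). The inequality in our Lemma 1 is known. It is the central step in the analyses of Tsuda et al. (2005), Arora and Kale (2007) and Warmuth (2007), and it is the exponential case of the one-sided Jensen trace inequality of Gong et al. (2025). All of these papers obtain it from the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$.

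That inequality takes work of its own. The classical proof combines the Lie product formula with a trace inequality for powers of products (see Forrester & Thompson, 2014). Sutter et al. (2017) use pinching, operator monotonicity and a limit of tensor powers. Kumar and Meka (2026) deduce it from a binomial trace inequality, which they prove by an integral representation and a limit along a discretized path of matrices.

One could also reach Lemma 1 through Hessian estimates for trace functions, in the manner of Nesterov (2007). This means differentiating a matrix function twice in a non-commuting direction, estimating the result, and integrating a differential inequality. The proof below needs no matrix limit, series or derivative, and no integration.

Two ingredients are borrowed. Expanding in two eigenbases is the standard way to prove Klein's inequality (see Nielsen & Chuang, 2000), and Nussbaum and Szkoła (2009) expand $\operatorname{tr}(e^{(1-s)A}e^{sB})$ in this way. Our $F$ is this function after a change of variable. The tuning and the accounting of the two kinds of mistakes are Warmuth's, and our potential equals his up to an additive constant. The contribution of this paper is the concavity argument for Lemma 1, which we have not seen elsewhere.

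## 2. Notation and Linear Algebra

Instances, weights and projections are real symmetric $n\times n$ matrices. By the spectral theorem, a symmetric matrix can be written as $A=\sum_i\alpha_iu_iu_i^\top$ with an orthonormal basis $u_1,\dots,u_n$. By definition $e^A=\sum_ie^{\alpha_i}u_iu_i^\top$. Thus for any matrix $Q$,

$$\operatorname{tr}(Qe^A)=\sum_i e^{\alpha_i}\,u_i^\top Qu_i. \tag{1}$$

## 3. Closeness to a Subspace

An example is a pair $(X_t,y_t)$, where $X_t$ is symmetric with eigenvalues in $[0,1]$ and $y_t=\pm1$. A subspace of dimension $r\ge1$ is identified with the orthogonal projection $P$ onto it. We call a sequence of examples *consistent* with $P$ if

$$\operatorname{tr}(PX_t)\ge\tfrac12\ \text{ whenever } y_t=+1,\qquad \operatorname{tr}(PX_t)=0\ \text{ whenever } y_t=-1 .$$

## 4. The Algorithm

We state Warmuth's algorithm in terms of the logarithm $S_t$ of its weight matrix $W_t=e^{S_t}$.

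> **Symmetric Matrix Winnow** $(\eta,\theta,w_0)$
>
> Start with $S_1=(\ln w_0)I$. In trial $t=1,2,\dots$:
>
> 1. Given $X_t$, predict $+1$ if $\operatorname{tr}(W_tX_t)\ge\theta$, and $-1$ otherwise.
> 2. If the prediction differs from $y_t$, set $S_{t+1}=S_t+\eta y_tX_t$. Otherwise set $S_{t+1}=S_t$.

## 5. The Bound

We first bound the effect of one update on the total weight.

**Lemma 1.** *Let $A$ and $X$ be symmetric, with the eigenvalues of $X$ in $[0,1]$. Then for every real $a\neq0$,*

$$\operatorname{tr}e^{A+aX}\le\operatorname{tr}e^A+(e^a-1)\operatorname{tr}(Xe^A).$$

*Proof.* Take eigendecompositions $A=\sum_i\alpha_iu_iu_i^\top$ and $B=A+aX=\sum_j\beta_jv_jv_j^\top$. For $z>0$ define

$$F(z)=\sum_{i,j}p_{ij}\,e^{\alpha_i}z^{c_{ij}},\qquad\text{where}\quad p_{ij}=(u_i^\top v_j)^2,\quad c_{ij}=\frac{\beta_j-\alpha_i}{a}.$$

The factor $e^{\alpha_i}z^{c_{ij}}$ equals $e^{\alpha_i}$ at $z=1$ and $e^{\beta_j}$ at $z=e^a$. Since $X=(B-A)/a$, we have $u_i^\top Xv_j=c_{ij}\,u_i^\top v_j$. So in the basis $(v_j)$, the vector $u_i$ has coordinates $u_i^\top v_j$ and the vector $Xu_i$ has coordinates $c_{ij}\,u_i^\top v_j$. Taking inner products among these two vectors, and then exchanging the roles of the bases, gives

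$$\sum_jp_{ij}c_{ij}^k=u_i^\top X^ku_i,\qquad \sum_ip_{ij}c_{ij}^k=v_j^\top X^kv_j\qquad(k=0,1,2). \tag{2}$$

By (1) and (2),

$$F(1)=\operatorname{tr}e^A,\qquad F(e^a)=\operatorname{tr}e^B,\qquad F'(1)=\operatorname{tr}(Xe^A).$$

The claim is therefore the tangent bound $F(e^a)\le F(1)+(e^a-1)F'(1)$, and it suffices to show that $F''\le0$ between $1$ and $e^a$. Consider

$$G(z)=z^2F''(z)=\sum_{i,j}p_{ij}\,e^{\alpha_i}\,c_{ij}(c_{ij}-1)\,z^{c_{ij}}.$$

This function is convex, because $c(c-1)z^c$ has second derivative $c^2(c-1)^2z^{c-2}\ge0$ for every real $c$. The matrix $X^2-X$ has no positive eigenvalue, so (2) gives

$$G(1)=\sum_ie^{\alpha_i}\,u_i^\top(X^2-X)u_i\le0,\qquad G(e^a)=\sum_je^{\beta_j}\,v_j^\top(X^2-X)v_j\le0.$$

By convexity, $G\le0$ between $1$ and $e^a$. $\square$

The mistake bound now follows by counting.

**Theorem 1** (Warmuth, 2007). *Let $\eta>0$, $\theta=\frac{\eta}{2(e^\eta-e^{-\eta})}$ and $w_0=\frac rn$. On every sequence of examples consistent with a projection $P$ of rank $r$, the number of mistakes of Symmetric Matrix Winnow is at most*

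$$C(\eta)\;r\ln\frac nr,\qquad\text{where}\quad C(\eta)=\frac{2(1+e^\eta)}{\eta}.$$

*The choice $\eta\approx1.28$ gives $\theta\approx0.19$ and $C(\eta)\approx7.18$.*

*Proof.* Let $\Phi_t=\operatorname{tr}W_t-\operatorname{tr}(PS_t)$, so that $\Phi_1=r+r\ln\frac nr$.

This potential never falls below $r$. Indeed, take an eigendecomposition $S_t=\sum_i\lambda_iu_iu_i^\top$. The numbers $q_i=u_i^\top Pu_i$ lie in $[0,1]$ and sum to $r$. Since $e^\lambda-\lambda\ge1$,

$$\Phi_t=\sum_i\left(e^{\lambda_i}-q_i\lambda_i\right)\ge\sum_iq_i\left(e^{\lambda_i}-\lambda_i\right)\ge r.$$

The potential changes only when a mistake is made. In that case Lemma 1 gives

$$\Phi_t-\Phi_{t+1}\ \ge\ \eta y_t\operatorname{tr}(PX_t)-(e^{\eta y_t}-1)\operatorname{tr}(W_tX_t)\ \ge\
\begin{cases}\frac\eta2-(e^\eta-1)\theta&\text{if }y_t=+1,\\[2pt] (1-e^{-\eta})\theta&\text{if }y_t=-1.\end{cases}$$

The second step uses consistency, together with $\operatorname{tr}(W_tX_t)<\theta$ in the first case and $\operatorname{tr}(W_tX_t)\ge\theta$ in the second. For the given $\theta$, both expressions equal $1/C(\eta)$. The total drop is at most $r\ln\frac nr$, and the bound follows. $\square$

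This completes the proof. The next two remarks only reconcile Theorem 1 with the statement printed in (Warmuth, 2007).

**The Initial Weight:** The printed statement has $w_0=r$, which is a misprint for $r/n$. The original proof starts from the divergence $r\ln\frac nr$, and this is its value at $W_1=\frac rnI$. With $w_0=r=1$ and $P=e_1e_1^\top$, the negative instances $e_ie_i^\top$ for $i\ge2$ would cause $n-1$ mistakes.

**Tightness of the Constant:** The original proof also yields $C(\eta)$. Its minimum is $7.1822\ldots$, which is printed there as $7.18$. This figure has to be read as rounded, because no constant below $C(\eta)$ is valid for any $\eta>0$ and $0<\theta<\frac12$.

To see this, take $P=e_1e_1^\top$, $w_0=1/n$ and diagonal instances. Fix $0<\varepsilon<\theta$, and put $k=\lfloor(\theta-\varepsilon)n\rfloor$ and $\ell=\lceil\theta e^{-\eta}n\rceil$. For large $n$ we have $k+\ell<n$. Each weight other than the first will be either *low* ($1/n$) or *high* ($e^\eta/n$). Repeat the following round while the first weight is below $2\varepsilon$, with all unspecified entries zero:

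1. Present a positive instance with $\frac12$ in position 1 and ones in $k$ low positions.
2. While at least $\ell$ weights are high, present a negative instance with ones in $\ell$ high positions.

Each round starts with fewer than $\ell$ high weights, so step 1 is possible. Every prediction is wrong. A round multiplies the first weight by $e^{\eta/2}$, so there are $m\ge\frac2\eta\ln(2\varepsilon n)$ rounds and $m+\lfloor mk/\ell\rfloor$ mistakes. Dividing by $\ln n$ and letting $n\to\infty$ and then $\varepsilon\to0$ gives $\frac2\eta(1+e^\eta)=C(\eta)$.

## 6. Conclusion

The bounds for disjunctions and for subspaces have the same constant because they come from the same tangent line. For vectors, every term of $F$ is concave since $x^2\le x$ on $[0,1]$. For matrices, this scalar fact gives $F''\le0$ at the two ends of the update, and the convexity of $z^2F''$ covers the interval between them. Lemma 1 holds for both signs of $a$ and for every step size, so its proof can also be used in other analyses of matrix multiplicative updates that need Golden–Thompson only for this step.

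## References

Arora, S., & Kale, S. (2007). A combinatorial, primal-dual approach to semidefinite programs. *Proc. 39th ACM Symposium on Theory of Computing*.

Forrester, P. J., & Thompson, C. J. (2014). The Golden–Thompson inequality: Historical aspects and random matrix applications. arXiv:1408.2008.

Gong, W., Li, T., Wang, X., & Zhang, Z. (2025). Instance-optimal matrix multiplicative weight update and its quantum applications. arXiv:2509.08911.

Kumar, R., & Meka, R. (2026). A non-commutative binomial theorem, extensions, and applications. arXiv:2611.33774.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, *2*, 285–318.

Nesterov, Y. (2007). Smoothing technique and its applications in semidefinite optimization. *Mathematical Programming*, *110*, 245–259.

Nielsen, M., & Chuang, I. (2000). *Quantum computation and quantum information*. Cambridge University Press.

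Nussbaum, M., & Szkoła, A. (2009). The Chernoff lower bound for symmetric quantum hypothesis testing. *Annals of Statistics*, *37*, 1040–1057.

Sutter, D., Berta, M., & Tomamichel, M. (2017). Multivariate trace inequalities. *Communications in Mathematical Physics*, *352*, 37–58.

Tsuda, K., Rätsch, G., & Warmuth, M. K. (2005). Matrix exponentiated gradient updates for on-line learning and Bregman projection. *Journal of Machine Learning Research*, *6*, 995–1018.

Warmuth, M. K. (2007). Winnowing subspaces. *Proc. 24th International Conference on Machine Learning*.
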